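# Model Selection Consistency in the Cross Section: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Shi (2024) show that a mixture of $g$-priors consistently selects a nonconstant linear stochastic discount factor from a fixed set of traded factors. This paper gives a short, self-contained proof, with the covariance matrix either known or replaced by its sample counterpart. The proof consists of one least-squares identity and one inequality between the integrands of two Bayes factors. The integral over $g$ is never evaluated or approximated. Factor returns need only be i.i.d., with finite fourth moments, a nonsingular covariance matrix, and a nonzero mean. Under these conditions the argument covers every fixed, proper prior on $g$ with unbounded support. If at least one candidate factor is redundant, unbounded support is also necessary.

*Keywords:* Stochastic Discount Factor, Bayes Factor, Mixture of $g$-priors, Model Selection Consistency

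*JEL Classification Codes:* C11, C52, G12

## 1 Introduction

A measure of model uncertainty should vanish when the data settle the choice of model. Huang and Shi (2024) propose the entropy of the posterior distribution over linear stochastic discount factor (SDF) models as such a measure. Their main theorem, Proposition 5, supplies the justification. If i.i.d. Gaussian returns are priced by a nonconstant SDF built from some of a fixed set of candidate factors, the posterior probability of that SDF converges to one. How much of their prior specification, and how much distribution theory, does this conclusion need?

It needs little of either. Given $g$, each additional factor multiplies a model's marginal likelihood by a penalty $(1+g)^{-1/2}$. Redundant factors improve the fit by an amount that is bounded in probability, so at large $g$ they cannot pay this penalty. Everything else, meaning small values of $g$ and models that miss a true factor, forfeits a fixed fraction of a log-likelihood gain that tends to infinity. I express both observations in one inequality that holds for every $g$, and then integrate it.

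The original proof writes the Bayes factor with incomplete gamma functions, splits it into four terms, and determines the order of each. It controls the sample Sharpe ratios through two auxiliary propositions and two lemmas, which draw on moments of the noncentral $F$ distribution and on concentration of the singular values of Gaussian matrices. The proof below has one lemma. Its only probabilistic input is that sample means and covariances have errors of order $T^{-1/2}$, and it treats known and estimated covariance matrices together. No result of Huang and Shi (2024) is used.

Because it uses less, the argument proves more. Normality can be replaced by finite fourth moments, and the particular prior on $g$ by any fixed, proper prior with unbounded support. As in the original, the number of factors is fixed and a constant SDF is excluded.

**Literature.** The $g$-prior is due to Zellner (1986), and Fernández, Ley, and Steel (2001) study its consistency in linear regression. The mixing density adopted by Huang and Shi (2024) appears in Cui and George (2008) and belongs to the hyper-$g$ family of Liang, Paulo, Molina, Clyde, and Berger (2008). Theorem 3 of the latter paper is the closest antecedent of the result proved here.

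Consistency proofs for such mixtures usually begin by finding the size of the integral over $g$. They do so by Laplace approximation (Liang, Paulo, Molina, Clyde, and Berger, 2008), by a prior that gives a closed form (Maruyama and George, 2011), or by rescaling to a gamma integral (Moreno, Serrano-Pérez, and Torres-Ruiz, 2025). The present proof omits that step. Bayarri, Berger, Forte, and García-Donato (2012, Result 5) give a sufficient condition for general mixing densities, but it requires the density to change with the sample size. Chib and Kuffner (2016) survey the wider field.

Three ingredients are borrowed. The identity linking squared Sharpe ratios to pricing errors is familiar from Gibbons, Ross, and Shanken (1989) and, in SDF form, from the modified Hansen–Jagannathan distance of Kan and Robotti (2008). Bounding a marginal likelihood below by its contribution from a favorable set is the standard device of Schwartz (1965). The distinction between models that contain the truth and models that do not is used throughout the literature above. The contribution here is to combine them in a comparison of integrands.

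## 2 Selecting the SDF: Framework and Theory

Let $R$ be a vector of $N$ excess returns with nonsingular covariance matrix $\Sigma$. The candidate factors $f$ are $p$ of its entries, with mean $\mu$ and covariance matrix $\Omega$. A model is a subset $\gamma\subseteq\{1,\dots,p\}$ of size $p_\gamma$, and a subscript $\gamma$ selects the corresponding subvector or principal submatrix. Model $\mathcal M_\gamma$ posits the SDF $1-(f_\gamma-\mu_\gamma)^\top b_\gamma$, so that

$$
\mathbb E[R]=C_\gamma b_\gamma,\qquad\text{where } C_\gamma:=\operatorname{cov}[R,f_\gamma]. \tag{1}
$$

The data are $\mathcal D=\{R_t\}_{t=1}^T$, and $\bar f$ is the sample mean of the factors.

### 2.1 Priors and Posterior Model Probabilities

The procedure of Huang and Shi (2024) gives all $2^p$ models equal prior probability. Under $\mathcal M_\gamma$, it specifies

$$
R_t\mid b_\gamma\overset{\text{iid}}{\sim}\mathcal N(C_\gamma b_\gamma,\Sigma),
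\qquad
b_\gamma\mid g\sim\mathcal N\!\left(0,\ \frac gT\,(C_\gamma^\top\Sigma^{-1}C_\gamma)^{-1}\right). \tag{2}
$$

Write $s=g/(1+g)$, and let $\Pi$ be the prior distribution of $s$. Throughout, $\Pi$ is a probability measure on $(0,1)$ that depends on neither $T$ nor $\gamma$. Their mixing density $(1+g)^{-2}$ corresponds to a uniform $\Pi$, and a fixed $g$ corresponds to a point mass.

For a positive definite $p\times p$ matrix $V$, define the squared Sharpe ratio and its rescaled version by

$$
\mathrm{SR}_\gamma^2=\bar f_\gamma^\top V_\gamma^{-1}\bar f_\gamma,\qquad x_\gamma=\frac T2\,\mathrm{SR}_\gamma^2\ \ge 0 .
$$

Both are zero for the empty model.

**Proposition 1.** *(The Bayes factor) Under (2), and with $V=\Omega$, the Bayes factor of $\mathcal M_\gamma$ against the empty model is*

$$
\mathrm{BF}_\gamma=\int h_\gamma(s)\,\Pi(\mathrm ds),\qquad h_\gamma(s)=(1-s)^{p_\gamma/2}\,e^{s x_\gamma}. \tag{3}
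$$

This formula is known. Appendix A, which contains all proofs, rederives it for completeness. By Bayes' rule,

$$
\mathbb P[\mathcal M_\gamma\mid\mathcal D]=\frac{\mathrm{BF}_\gamma}{\sum_{\gamma'}\mathrm{BF}_{\gamma'}}. \tag{4}
$$

The empirical Bayes version of the procedure uses (3) and (4) with $V=T^{-1}\sum_t(f_t-\bar f)(f_t-\bar f)^\top$. From here on, **$V$ may be either $\Omega$ or this sample covariance matrix.** If $V$ is singular, the posterior may be defined arbitrarily.

### 2.2 Large-Sample Properties

The posterior is always computed from (3) and (4), but the data need not be Gaussian.

**Assumption 1.** *The number $p$ is fixed. The factor returns $f_t$ are i.i.d., with finite fourth moments, mean $\mu\neq0$, and positive definite covariance matrix $\Omega$.*

Define

$$
b_0=\Omega^{-1}\mu,\qquad \gamma_0=\{j: b_{0,j}\neq0\}. \tag{5}
$$

**Proposition 2.** *(Model selection consistency) Suppose that Assumption 1 holds and that $g$ has unbounded support, that is, $\Pi((r,1))>0$ for every $r\in(0,1)$. Then, for either choice of $V$,*

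$$
\mathbb P[\mathcal M_{\gamma_0}\mid\mathcal D]\xrightarrow{p}1\qquad\text{as }T\to\infty .
$$

This contains Proposition 5 of Huang and Shi (2024). In their setting, returns are i.i.d. Gaussian and satisfy (1) for a nonconstant SDF whose factors are among the candidates. The rows of (1) that price $f$ read $\mu=\Omega b$, where $b$ is the vector of true risk prices padded with zeros. Hence $b=b_0\neq0$, Assumption 1 holds, and $\mathcal M_{\gamma_0}$ is the true model. Their uniform $\Pi$ meets the support condition.

*Remark.* As in the original proof, the true model consists of the factors with nonzero risk prices. Without this convention, every larger model would be true as well.

The support condition cannot be weakened when a redundant factor is present.

**Proposition 3.** *(Bounded support) Suppose that $\Pi((r,1))=0$ for some $r\in(0,1)$ and that $p_{\gamma_0}<p$. Then, in every sample with $V$ positive definite,*

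$$
\mathbb P[\mathcal M_{\gamma_0}\mid\mathcal D]\le\frac1{1+\sqrt{1-r}}<1 .
$$

A point mass gives the inconsistency of a fixed $g$, found in the second part of Proposition 4 of Huang and Shi (2024). Mixing over $g$ therefore restores consistency by allowing arbitrarily large values of $g$. Heavy tails are not required.

#### 2.2.1 Entropy and omitted factors

The model uncertainty measure is

$$
\mathcal E=-\frac1{p\log2}\sum_\gamma\mathbb P[\mathcal M_\gamma\mid\mathcal D]\,\log\mathbb P[\mathcal M_\gamma\mid\mathcal D].
$$

Entropy is continuous on the simplex and vanishes at its vertices. Thus $\mathcal E\xrightarrow{p}0$ under the hypotheses of Proposition 2.

Assumption 1 concerns only the candidate factors, so this conclusion also holds when the true SDF involves omitted factors, provided $\mu\neq0$. The posterior then concentrates on the model (5), which is the smallest one that prices the candidates.

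That model can exclude a true factor. Take three Gaussian factors with unit variances and risk prices $(1,1,2)$. Let $\operatorname{cov}[f_1,f_3]=-1/2$, let the other covariances be zero, and omit $f_3$. Then $\mu=(0,1)^\top$ and $\Omega=I$, so $\gamma_0=\{2\}$ and the inclusion probability of $f_1$ tends to zero. Proposition 6 of Huang and Shi (2024), which states that every true factor among the candidates is retained, therefore needs a condition excluding such cancellation.

## 3 Conclusions

With a fixed set of candidate factors and a nonconstant SDF, consistency of the mixture of $g$-priors rests on two facts about Sharpe ratios. Adding redundant factors raises the squared Sharpe ratio by $O_p(1/T)$, whereas dropping a true factor lowers it by a fixed fraction. A pointwise comparison of integrands turns these facts into consistency for every fixed, proper prior on $g$ with unbounded support. The closed form of the Bayes factor is useful for computation, but the proof does not need it.

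## Appendix A Proofs

### A.1 Proof of Proposition 1

*Proof.* Write $f_\gamma=J^\top R$ for a selection matrix $J$. Then $C_\gamma=\Sigma J$, so $C_\gamma^\top\Sigma^{-1}R_t=f_{\gamma,t}$ and $C_\gamma^\top\Sigma^{-1}C_\gamma=\Omega_\gamma$. The likelihood ratio against the empty model is therefore

$$
\exp\!\Big(T\,b_\gamma^\top\bar f_\gamma-\frac T2\,b_\gamma^\top\Omega_\gamma b_\gamma\Big)=\prod_{i=1}^{p_\gamma}e^{\theta_iz_i-\theta_i^2/2},
$$

where $\theta=\sqrt T\,\Omega_\gamma^{1/2}b_\gamma$ and $z=\sqrt T\,\Omega_\gamma^{-1/2}\bar f_\gamma$. Given $g$, the $\theta_i$ are independent $\mathcal N(0,g)$ variables. Since $1+1/g=1/s$ and $s/g=1-s$, the $i$th term has prior expectation

$$
\frac1{\sqrt{2\pi g}}\int_{\mathbb R} e^{uz_i-u^2/(2s)}\,\mathrm du=\sqrt{1-s}\;e^{sz_i^2/2}.
$$

Multiply over $i$, use $\|z\|^2=2x_\gamma$, and integrate against $\Pi$. □

### A.2 Proof of Proposition 2

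Under Assumption 1, Chebyshev's inequality applied to the first and second sample moments gives

$$
\bar f-\mu=O_p(T^{-1/2}),\qquad V-\Omega=O_p(T^{-1/2}). \tag{A.1}
$$

In particular, $V$ is positive definite with probability tending to one, and the argument is carried out on that event. Put

$$
x_0=x_{\gamma_0},\qquad w=\max_\gamma x_\gamma-x_0\ \ge0 .
$$

**Lemma A.1.** *Under Assumption 1, $w=O_p(1)$ and $x_0\xrightarrow{p}\infty$. Moreover, there is a constant $r_0\in(0,1)$ such that, with probability tending to one,*

$$
x_\gamma\le r_0\,x_0\quad\text{for all }\gamma\not\supseteq\gamma_0. \tag{A.2}
$$

*Proof.* Let $L_\gamma$ be the space of vectors in $\mathbb R^p$ that vanish outside $\gamma$. For $b\in L_\gamma$,

$$
(\bar f-Vb)^\top V^{-1}(\bar f-Vb)=\bar f^\top V^{-1}\bar f-2b_\gamma^\top\bar f_\gamma+b_\gamma^\top V_\gamma b_\gamma .
$$

The right side is smallest at $b_\gamma=V_\gamma^{-1}\bar f_\gamma$, which yields

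$$
\mathrm{SR}_\gamma^2=\bar f^\top V^{-1}\bar f-\min_{b\in L_\gamma}\,(\bar f-Vb)^\top V^{-1}(\bar f-Vb). \tag{A.3}
$$

The minimum is nonnegative for every $\gamma$. For $\gamma_0$, it is at most the value at $b_0\in L_{\gamma_0}$. Hence

$$
w\le\frac T2\,(\bar f-Vb_0)^\top V^{-1}(\bar f-Vb_0)=O_p(1),
$$

because $\bar f-Vb_0=(\bar f-\mu)-(V-\Omega)b_0=O_p(T^{-1/2})$ and $V^{-1}\xrightarrow{p}\Omega^{-1}$.

Next, (A.1) gives $\mathrm{SR}^2_\gamma\xrightarrow{p}\delta_\gamma:=\mu_\gamma^\top\Omega_\gamma^{-1}\mu_\gamma$. The algebraic identity (A.3), with $(\Omega b_0,\Omega)$ in place of $(\bar f,V)$, reads

$$
\delta_\gamma=b_0^\top\Omega b_0-\min_{b\in L_\gamma}\,(b_0-b)^\top\Omega\,(b_0-b).
$$

This minimum is zero exactly when $b_0\in L_\gamma$, that is, when $\gamma\supseteq\gamma_0$. So $\delta_{\gamma_0}=b_0^\top\Omega b_0>0$, which gives $x_0\xrightarrow{p}\infty$. For each of the finitely many $\gamma\not\supseteq\gamma_0$, it also follows that $x_\gamma/x_0\xrightarrow{p}\delta_\gamma/\delta_{\gamma_0}<1$. Take $r_0<1$ larger than all these limits. □

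*Proof of Proposition 2.* Fix $r\in(r_0,1)$. On the event (A.2), every $\gamma\neq\gamma_0$ and every $s\in(0,1)$ satisfy

$$
h_\gamma(s)\le e^{w}\Big[\sqrt{1-r}\;h_{\gamma_0}(s)+e^{rx_0}\Big]. \tag{A.4}
$$

Indeed, if $\gamma\supsetneq\gamma_0$ and $s>r$, then

$$
\frac{h_\gamma(s)}{h_{\gamma_0}(s)}=(1-s)^{(p_\gamma-p_{\gamma_0})/2}\,e^{s(x_\gamma-x_0)}\le\sqrt{1-r}\;e^w .
$$

Otherwise, either $s\le r$, or $x_\gamma\le rx_0$ by (A.2). Since $0\le x_\gamma\le x_0+w$, each possibility gives $h_\gamma(s)\le e^{sx_\gamma}\le e^{rx_0+w}$. This proves (A.4).

The last term of (A.4) is small relative to $\mathrm{BF}_{\gamma_0}$. Restricting the integral (3) to $s>r$ and using $e^y\ge y$ gives

$$
e^{-rx_0}\,\mathrm{BF}_{\gamma_0}\ge c_r\,x_0,\qquad c_r:=\int_{(r,1)}(1-s)^{p_{\gamma_0}/2}(s-r)\,\Pi(\mathrm ds).
$$

The constant $c_r$ does not depend on $T$, and it is positive by the support condition.

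Now integrate (A.4) against $\Pi$, divide by $\mathrm{BF}_{\gamma_0}$, and sum over $\gamma\neq\gamma_0$. With probability tending to one,

$$
1-\mathbb P[\mathcal M_{\gamma_0}\mid\mathcal D]\le\sum_{\gamma\ne\gamma_0}\frac{\mathrm{BF}_\gamma}{\mathrm{BF}_{\gamma_0}}\le2^pe^w\left[\sqrt{1-r}+\frac1{c_r\,x_0}\right]. \tag{A.5}
$$

Let $\varepsilon>0$. Since $w=O_p(1)$, there is a constant $K$, not depending on $r$, such that $2^pe^w\le K$ with probability at least $1-\varepsilon$ for all large $T$. Choose $r\in(r_0,1)$ with $K\sqrt{1-r}\le\varepsilon$. Since $x_0\xrightarrow{p}\infty$, the left side of (A.5) is then at most $2\varepsilon$ with probability at least $1-2\varepsilon$ for all large $T$. □

### A.3 Proof of Proposition 3

*Proof.* Let $\gamma=\gamma_0\cup\{j\}$ with $j\notin\gamma_0$. Since $L_{\gamma_0}\subset L_\gamma$, identity (A.3) gives $x_\gamma\ge x_{\gamma_0}$. Hence $h_\gamma(s)\ge\sqrt{1-r}\,h_{\gamma_0}(s)$ for all $s\le r$, a set of $\Pi$-probability one. Integrating gives $\mathrm{BF}_\gamma\ge\sqrt{1-r}\,\mathrm{BF}_{\gamma_0}$, and the bound follows from (4). □
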